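\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newcommand{\E}{\mathds{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Second-Order Guarantees in Federated Learning\\ from a One-Step Descent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated averaging is routinely applied to non-convex losses, for which a small gradient may indicate a saddle-point rather than a minimum. Vlaski, Rizk and Sayed gave a guarantee that the algorithm reaches second-order stationary points. Proofs of such guarantees follow the iterates over many steps near a saddle-point and compare them with an auxiliary random process. We give a proof that examines only one step. We add to the loss its own value after a fixed time of gradient flow. A Taylor expansion shows that this sum decreases in expectation at every point that is not approximately second-order stationary, and the guarantee follows by telescoping. The proof is self-contained, dispenses with two of the original assumptions, and removes the escape-time factor from the iteration bound.
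\end{abstract}

\section{Introduction}
In federated learning, a server trains a model using data that stay with \(K\) agents. Agent \(k\) has a risk \(J_k(w)=\E\, Q(w;\boldsymbol{x}_k)\), and the goal is to minimize over \(w\in\mathbb{R}^M\) the aggregate loss:
\begin{equation}
J(w)\triangleq\sum_{k=1}^K p_kJ_k(w),\qquad p_k\ge0,\qquad\sum_{k=1}^Kp_k=1
\end{equation}
Only some agents take part in each round, and each of them takes several noisy steps before reporting back. The server therefore moves along a direction that is both random and biased. For non-convex \(J\), one would like to know that it still finds a point where the gradient is small and the Hessian has no significantly negative eigenvalue. This is the content of the main theorem of Vlaski, Rizk and Sayed~\cite[Theorem 1]{VRS}, of which we give a short proof.

The obstacle is that \(J\) need not decrease at a saddle-point. At a critical point with Hessian \(H\), a step of size \(\mu\) with noise covariance \(R\) changes the loss by about \(\frac{\mu^2}{2}\Tr(HR)\) on average, and the positive eigenvalues of \(H\) may outweigh the negative ones. The usual remedy is to wait until the unstable direction dominates. We instead measure progress by:
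\begin{equation}\label{eq:V}
V(w)\triangleq J(w)+J(\Phi_t(w))
\end{equation}
where \(\Phi_t\) is the gradient flow of \(J\) and \(t\) is a constant. At a critical point, the Hessian of \(V\) is \((I+e^{-2tH})H\). Positive eigenvalues are at most doubled, while negative ones are amplified as much as we wish. Hence \(V\) decreases in the very first step.

\subsection{Related Works}
Federated averaging (FedAvg) is due to~\cite{McMahan}. Its second-order behavior was studied in~\cite{VSsurvey} for one local update and in~\cite{VRS} for several. For the proof of its theorem, \cite{VRS} refers to the centralized analysis in~\cite{VS} and omits the changes needed to handle the bias. That analysis builds a short-term model with frozen Hessian, proves five deviation bounds over \(O(1/\mu)\) iterations, establishes descent for the model, transfers it to the true iterates, and then combines escape phases with large-gradient steps. Multi-step quadratic approximations also underlie~\cite{Ge,Daneshmand,CDT}. A second approach couples two runs of the algorithm and applies concentration inequalities to light-tailed noise~\cite{Jin,Fang}. It has been carried over to modified federated algorithms in~\cite{Murata,CLC}. The present proof has no escape phases, auxiliary random process, stopping times or concentration bounds.

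The closest ideas come from the study of Langevin dynamics. Menz and Schlichting~\cite{MS} obtain a Lyapunov function by modifying a Morse potential near each saddle-point so that its Laplacian becomes negative; see also~\cite{Son}. Zhang, Liang and Charikar~\cite{ZLC} bound a Cheeger constant using a vector field that amplifies the gradient along directions of negative curvature. A curvature-augmented cost is used in~\cite{Mudrik} to design a deterministic algorithm. Building Lyapunov functions from a flow is classical~\cite{Massera,Benaim}, and our final summation is the standard one from first-order analysis~\cite{GL}. Our contribution is the choice~\eqref{eq:V} and the observation that it yields the entire guarantee. It requires neither isolated saddle-points nor smoothness beyond a Lipschitz Hessian.

\section{Algorithm Formulation}
\subsection{The Federated Averaging Recursion}
We use the algorithm and notation of~\cite{VRS}, with a given initial model \(w_0\). In round \(i\), the server draws a uniformly random set \(\mathcal{N}_i\) of \(L\) agents, independently of the past and of the data. Let \(\one_{k,i}\) be the indicator of \(k\in\mathcal{N}_i\). Starting from \(\w_{k,0}=\w_{i-1}\), the agents and the server compute:
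\begin{align}
\w_{k,e}&=\w_{k,e-1}-\mu K\one_{k,i}\frac{p_k}{E_k}\widehat{\nabla J}{}_k^e(\w_{k,e-1}),\qquad e=1,\ldots,E_k\label{eq:local}\\
\w_i&=\frac1L\sum_{k=1}^K\one_{k,i}\,\w_{k,E_k}\label{eq:combine}
\end{align}

\subsection{The Stochastic Gradient Approximations}
The directions \(\widehat{\nabla J}{}_k^e\) may model mini-batches, added privacy noise or unreliable agents. They enter the analysis only through the errors:
\begin{equation}
\s_{k,e}\triangleq\widehat{\nabla J}{}_k^e(\w_{k,e-1})-\nabla J_k(\w_{k,e-1})
\end{equation}

\begin{assumption}[Gradient Noise]\label{as:noise}
Given \(\w_{k,e-1}\), the error \(\s_{k,e}\) is independent of the past, of the other agents' errors in the same round, and of \(\mathcal{N}_i\). For some \(\beta_k,\sigma_k\ge0\) and \(\sigma_\ell>0\):
\begin{align}
\E\{\s_{k,e}\,|\,\w_{k,e-1}\}&=0\label{eq:mean}\\
\E\{\|\s_{k,e}\|^4\,|\,\w_{k,e-1}\}&\le\beta_k^4\|\nabla J_k(\w_{k,e-1})\|^4+\sigma_k^4\label{eq:fourth}\\
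\E\{\s_{k,e}\s_{k,e}^\T\,|\,\w_{k,e-1}\}&\ge\sigma_\ell^2I\label{eq:persistent}
\end{align}
\end{assumption}

\section{Performance Analysis}
\subsection{A Perturbed Gradient Recursion}
Let \(q\triangleq K/L\) and \(\bxi_k\triangleq q\one_{k,i}\). Substituting~\eqref{eq:local} into~\eqref{eq:combine} gives:
\begin{equation}\label{eq:recursion}
\w_i=\w_{i-1}-\mu\left(\nabla J(\w_{i-1})+\s_i+\bd_i\right)
\end{equation}
with noise and bias terms:
\begin{align}
\s_i&\triangleq\sum_{k=1}^Kp_k\Big(\frac{\bxi_k}{E_k}\sum_{e=1}^{E_k}\s_{k,e}+(\bxi_k-1)\nabla J_k(\w_{i-1})\Big)\label{eq:s}\\
\bd_i&\triangleq\sum_{k=1}^Kp_k\frac{\bxi_k}{E_k}\sum_{e=1}^{E_k}\big(\nabla J_k(\w_{k,e-1})-\nabla J_k(\w_{i-1})\big)\label{eq:d}
\end{align}
This is the decomposition of~\cite{VRS}, altered so that \(\bd_i\) contains only exact gradients.

\begin{assumption}[Smoothness]\label{as:smooth}
For all \(x,y\) and all agents \(k,\ell\):
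\begin{align}
\|\nabla J_k(x)-\nabla J_k(y)\|&\le\delta\|x-y\|, & \|\nabla^2J_k(x)-\nabla^2J_k(y)\|&\le\rho\|x-y\|\\
\|\nabla J_k(x)-\nabla J_\ell(x)\|&\le G, & \|\nabla J_k(x)\|&\le U\label{eq:GU}
\end{align}
\end{assumption}
\noindent Both assumptions are taken from~\cite{VRS} and are in force throughout. That work also requires H\"older continuous noise covariances and gradient approximations that are Lipschitz in the mean-fourth sense. We need neither.

For a point \(w\), we abbreviate:
\begin{equation}
g\triangleq\nabla J(w),\qquad H\triangleq\nabla^2J(w),\qquad\epsilon\triangleq\|g\|+\mu
\end{equation}
We take \(\mu\le1\), so that \(\epsilon\le U+1\). The symbol \(O(x)\) denotes a quantity whose norm is at most a constant times \(x\). The constant never depends on \(\mu\), on the round, or on the points involved. Matrix norms are spectral norms.

\subsection{Perturbation Bounds}
The guarantee is expressed through the constants of~\cite{VRS}. With \(m\triangleq\E(\bxi_k-1)^4=\frac LK\left(\frac{K-L}{L}\right)^4+\frac{K-L}{K}\), they read:
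\begin{gather}
\overline\beta_k^4\triangleq192q^3\frac{\beta_k^4}{E_k^2}+64m,\qquad
\overline\sigma_k^4\triangleq\overline\beta_k^4G^4+24q^3\frac{\sigma_k^4}{E_k^2}\label{eq:constants}\\
\overline\beta^4\triangleq\sum_{k=1}^Kp_k\overline\beta_k^4,\qquad
\overline\sigma^4\triangleq\sum_{k=1}^Kp_k\overline\sigma_k^4,\qquad
\overline\sigma_\ell^2\triangleq\sigma_\ell^2\sum_{k=1}^K\frac{p_k^2}{E_k}
\end{gather}
As in~\cite{VRS}, the product \(\delta\overline\sigma^2\) is understood to be positive.

\begin{lemma}[Moments of One Round]\label{lem:moments}
Conditioned on \(\w_{i-1}=w\), and with \(R\triangleq\E\,\s_i\s_i^\T\), we have:
\begin{gather}
\E\,\s_i=0,\qquad\E\|\s_i\|^4=O(1),\qquad\E\|\bd_i\|^4=O(\mu^4)\label{eq:moments}\\
R\ge\overline\sigma_\ell^2I,\qquad\Tr R\le\overline\sigma^2+O(\epsilon)\label{eq:R}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:moments}.
\end{proof}

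\subsection{A Look-Ahead Potential}
From now on, suppose that \(J(w)\ge J^o\) for all \(w\), and let \(\Delta\triangleq J(w_0)-J^o\). The next lemma is deterministic and collects what we need to know about~\eqref{eq:V}.

\begin{lemma}[Potential]\label{lem:potential}
For any \(\tau,\kappa>0\), there is a continuously differentiable function \(V\) such that:
\begin{enumerate}
\item[(a)] \(V(w_0)-\inf V\le2\Delta\).
\item[(b)] \(\nabla V(w)=A(w)g\), where the matrix \(A(w)\) is bounded and Lipschitz in \(w\), and \(g^\T A(w)g\ge\|g\|^2\).
\item[(c)] \(A(w)H=S+O(\|g\|)\) for a symmetric matrix \(S=S(w)\le2\delta I\), which satisfies \(\lambda_{\min}(S)\le-\kappa\) whenever \(\lambda_{\min}(H)<-\tau\).
\end{enumerate}
\end{lemma}
\begin{proof}
Let \(\Phi_u(w)\) be the solution at time \(u\) of \(\dot x=-\nabla J(x)\) with \(x(0)=w\). Choose \(t\ge0\) with \(\tau e^{2t\tau}\ge\kappa\), and define \(V\) by~\eqref{eq:V}. The flow does not increase \(J\), so \(2J^o\le V\le2J\). This gives (a).

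The flow of a globally Lipschitz \(C^1\) vector field exists for all times and is \(C^1\) in the initial point, and its Jacobian \(B_u=B_u(w)\) solves the variational equation~\cite[Ch.~V]{Hartman}:
\begin{equation}\label{eq:variational}
\dot B_u=-\nabla^2J(\Phi_u(w))\,B_u,\qquad B_0=I
\end{equation}
In particular, \(\|B_u\|\le e^{\delta u}\). By the chain rule, the vector \(\nabla J(\Phi_u(w))\) solves the same linear equation with initial value \(g\), and hence equals \(B_ug\). Therefore:
\begin{equation}
\nabla V(w)=g+B_t^\T\nabla J(\Phi_t(w))=A(w)g,\qquad A(w)\triangleq I+B_t^\T B_t\ge I
\end{equation}
The same two facts show that, for \(0\le u\le t\):
\begin{equation}\label{eq:flow}
\|\Phi_u(w)-\Phi_u(w')\|\le e^{\delta t}\|w-w'\|,\qquad\|\Phi_u(w)-w\|\le te^{\delta t}\|g\|
\end{equation}
Suppose the path \(\Phi_u(w)\) in~\eqref{eq:variational} is replaced by one that stays within distance \(\theta\) of it. The coefficient matrix then changes by at most \(\rho\theta\). By Gr\"onwall's inequality, the solution at time \(t\) changes by at most \(te^{\delta t}\rho\theta\). We apply this to the path \(\Phi_u(w')\) and to the constant path \(w\), and obtain from~\eqref{eq:flow}:
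\begin{equation}
B_t(w)=B_t(w')+O(\|w-w'\|),\qquad B_t(w)=e^{-tH}+O(\|g\|)
\end{equation}
Since \(B_t\) is bounded, the first relation completes (b). The second gives \(A(w)H=S+O(\|g\|)\) with \(S=(I+e^{-2tH})H\). An eigenvalue \(\lambda\) of \(H\) corresponds to the eigenvalue \(\lambda(1+e^{-2t\lambda})\) of \(S\). This is always at most \(2\delta\), and it is at most \(-\tau e^{2t\tau}\le-\kappa\) when \(\lambda<-\tau\).
\end{proof}

\subsection{Second-Order Guarantees}
Fix \(\tau>0\) and \(0<\pi<1\). The set of approximately second-order stationary points is:
\begin{equation}
\mathcal{M}\triangleq\left\{w:\|\nabla J(w)\|^2\le\mu c,\ \ \lambda_{\min}(\nabla^2J(w))\ge-\tau\right\},\qquad c\triangleq\delta\overline\sigma^2\Big(1+\frac1\pi\Big)
\end{equation}

\begin{theorem}\label{th:main}
There is \(\mu_0>0\) such that, for all \(0<\mu\le\mu_0\) and \(N\ge1\):
\begin{equation}\label{eq:average}
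\frac1N\sum_{i=0}^{N-1}\Pr\{\w_i\notin\mathcal{M}\}\le\pi+\frac{2(J(w_0)-J^o)}{\mu^2cN}
\end{equation}
In particular, \(\w_{i^o}\in\mathcal{M}\) with probability at least \(1-2\pi\) for some deterministic index:
\begin{equation}\label{eq:index}
i^o\le\frac{2(J(w_0)-J^o)}{\mu^2\delta\overline\sigma^2}
\end{equation}
\end{theorem}
\begin{proof}
Take \(V\) from Lemma~\ref{lem:potential} with \(\kappa=2c/\overline\sigma_\ell^2\).

\emph{Expansion.} For any displacement \(h\), we have \(\nabla J(w+h)=g+Hh+O(\|h\|^2)\) and \(\|\nabla J(w+h)\|\le\|g\|+\delta\|h\|\). Hence, by (b) and (c):
\begin{align}
\nabla V(w+h)&=A(w)\nabla J(w+h)+\big(A(w+h)-A(w)\big)\nabla J(w+h)\notag\\
&=A(w)g+Sh+O\big(\|g\|\|h\|+\|h\|^2\big)
\end{align}
Integrating along the segment from \(w\) to \(w+h\) yields:
\begin{equation}\label{eq:taylor}
V(w+h)-V(w)=h^\T A(w)g+\tfrac12h^\T Sh+O\big(\|g\|\|h\|^2+\|h\|^3\big)
\end{equation}

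\emph{One step.} Condition on \(\w_{i-1}=w\), and let \(\bh=-\mu(g+\s_i+\bd_i)\) be the increment in~\eqref{eq:recursion}. By~\eqref{eq:moments} and H\"older's inequality:
\begin{equation}
\E\,\bh=-\mu g+O(\mu^2),\qquad\E\,\bh\bh^\T=\mu^2R+O(\mu^2\epsilon),\qquad\E\|\bh\|^4=O(\mu^4)
\end{equation}
We insert these into~\eqref{eq:taylor}. Since \(A\) and \(S\) are bounded and \(g^\T A(w)g\ge\|g\|^2\):
\begin{equation}
\E\,V(\w_i)-V(w)\le-\mu\|g\|^2+\frac{\mu^2}{2}\Tr(SR)+O(\mu^2\epsilon)
\end{equation}
Let \(\chi=1\) if \(\lambda_{\min}(H)<-\tau\), and \(\chi=0\) otherwise. Evaluating the trace in an eigenbasis of \(S\), and using (c) and~\eqref{eq:R}, we find:
\begin{equation}
\tfrac12\Tr(SR)\le\delta\Tr R-\tfrac12\kappa\overline\sigma_\ell^2\chi\le\delta\overline\sigma^2-c\chi+O(\epsilon)
\end{equation}
Moreover, \(\epsilon\le\sqrt\mu\,(2+\|g\|^2/\mu)\). So there is a constant \(C>0\) such that:
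\begin{equation}\label{eq:almost}
\frac{\E\,V(\w_i)-V(w)}{\mu^2}\le\delta\overline\sigma^2+2C\sqrt\mu-(1-C\sqrt\mu)\Big(\frac{\|g\|^2}{\mu}+c\chi\Big)
\end{equation}
The last factor is non-negative, and it is at least \(c\) when \(w\notin\mathcal{M}\). Choose \(\mu_0\le1\) so that:
\begin{equation}\label{eq:mu0}
(2+c)\,C\sqrt{\mu_0}\le\pi\delta\overline\sigma^2
\end{equation}
This also ensures \(C\sqrt{\mu_0}\le1\). Because \((1+\pi)\delta\overline\sigma^2=\pi c\), relation~\eqref{eq:almost} gives for all \(\mu\le\mu_0\):
\begin{equation}\label{eq:descent}
\boxed{\ \E\{V(\w_i)\,|\,\w_{i-1}\}\le V(\w_{i-1})+\mu^2c\,\big(\pi-\one\{\w_{i-1}\notin\mathcal{M}\}\big)\ }
\end{equation}

\emph{Summation.} Take expectations in~\eqref{eq:descent}; they are finite because \(V\) is Lipschitz and the increments are integrable. Summing over \(i=1,\ldots,N\) and using (a) gives~\eqref{eq:average}. For \(N=\lfloor2\Delta/(\mu^2\delta\overline\sigma^2)\rfloor+1\), the right-hand side of~\eqref{eq:average} is at most \(\pi+\delta\overline\sigma^2/c\le2\pi\). Some index \(i^o\le N-1\) therefore has \(\Pr\{\w_{i^o}\notin\mathcal{M}\}\le2\pi\).
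\end{proof}

Theorem~\ref{th:main} contains~\cite[Theorem 1]{VRS}. The latter asserts that, with probability \(1-2\pi\), one has \(\lambda_{\min}(\nabla^2J(\w_{i^o}))\ge-\tau\) and:
\begin{equation}\label{eq:original}
\|\nabla J(\w_{i^o})\|^2\le\frac{\mu c}{1-2\mu\delta(1+\overline\beta^2)}+O(\mu^2)
\end{equation}
for an index satisfying:
\begin{equation}\label{eq:original_time}
i^o\le\frac{2(J(w_0)-J^o)}{\mu^2\delta\overline\sigma^2}\,i^s,\qquad
i^s=\frac{\log\big(2M\overline\sigma^2/\overline\sigma_\ell^2+1+O(\mu)\big)}{\log(1+2\mu\tau)}
\end{equation}
For small \(\mu\), the denominator in~\eqref{eq:original} lies in \((0,1)\) and \(i^s\ge1\), so both bounds follow. Neither the \(O(\mu^2)\) term nor the factor \(i^s\), which is of order \(1/(\mu\tau)\), is needed. The resulting order \(\mu^{-2}\) agrees with that known for centralized recursions under light-tailed noise~\cite{Ge,Jin}. Relation~\eqref{eq:average} also shows that an iterate drawn uniformly from the first \(N\) enjoys the same guarantee.

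\section{The Step-Size Condition}
The restriction to sufficiently small step-sizes is explicit in~\cite[Theorem 3]{VS} and implicit in the \(O(\cdot)\) terms of~\cite{VRS}. It cannot be omitted.

\begin{example}[\textbf{Jumping Between Maxima}]
Let \(K=L=E_1=1\), \(J(w)=\cos w\) and \(w_0=0\). Let the noise be \(\pm\sigma_1\) with equal probability. If \(\mu\sigma_1\) equals the period of the cosine, every iterate is a maximizer with \(J''=-1\).\qed
\end{example}

No value of \(\mu_0\) is given in~\cite{VRS}. The value we obtain from~\eqref{eq:V} involves powers of \(e^{\delta t}\), and exponential factors of the same kind occur in~\cite[Lemma 2]{VS}. The following supplement, which Theorem~\ref{th:main} does not rely on, shows that they can be avoided by changing only the potential.

\begin{proposition}\label{prop:poly}
If \(\Delta>0\), then \(1/\mu_0\) can be bounded by a polynomial in \(M,K,\delta,\rho,G,U,\max_k\beta_k,\max_k\sigma_k\) and the reciprocals of \(\tau,\pi,\overline\sigma_\ell,\delta\overline\sigma^2,\Delta\).
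\end{proposition}
\begin{proof}
See Appendix~\ref{ap:poly}.
\end{proof}
\noindent If \(\Delta=0\), then \(w_0\) is a global minimizer and already lies in \(\mathcal{M}\).

\section{Conclusion}
We derived the second-order guarantee for FedAvg from the single inequality~\eqref{eq:descent}. The instability of saddle-points is built into a deterministic potential, so the random iterates never have to be followed for more than one round. The federated structure enters only through Lemma~\ref{lem:moments}. The argument thus applies to any recursion of the form~\eqref{eq:recursion} whose perturbations obey the same moment bounds.

\appendix
\section{Proof of Lemma~\ref{lem:moments}}\label{ap:moments}
All expectations are conditioned on \(\w_{i-1}=w\). Note that \(0\le\bxi_k\le q\), \(\E\,\bxi_k=1\) and \(\E\,\bxi_k^2=q\ge1\).

We start with the fourth moments. Relations~\eqref{eq:fourth} and~\eqref{eq:GU} give \(\E\{\|\s_{k,e}\|^4\,|\,\mathcal{N}_i\}=O(1)\). Minkowski's inequality applied to~\eqref{eq:local} then gives:
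\begin{equation}\label{eq:local_drift}
\E\{\|\w_{k,e}-w\|^4\,|\,\mathcal{N}_i\}=O(\mu^4)
\end{equation}
Since each \(\nabla J_k\) is bounded and Lipschitz, the same inequality applied to~\eqref{eq:s} and~\eqref{eq:d} yields \(\E\|\s_i\|^4=O(1)\) and \(\E\|\bd_i\|^4=O(\mu^4)\).

Next, order the pairs \((k,e)\) lexicographically. By Assumption~\ref{as:noise}, each \(\s_{k,e}\) has zero mean given \(\mathcal{N}_i\) and the preceding errors. Given \(\mathcal{N}_i\), the errors are therefore centered and mutually uncorrelated. Together with \(\E\,\bxi_k=1\), this shows that \(\E\,\s_i=0\). By the law of total covariance and~\eqref{eq:persistent}:
\begin{equation}
R\ge\E\,\mathrm{Cov}(\s_i\,|\,\mathcal{N}_i)=\sum_{k=1}^K\frac{p_k^2}{E_k^2}\sum_{e=1}^{E_k}\E\big\{\bxi_k^2\,\s_{k,e}\s_{k,e}^\T\big\}\ge q\,\overline\sigma_\ell^2I\ge\overline\sigma_\ell^2I
\end{equation}

It remains to bound the trace. From~\eqref{eq:GU} we have \(\|\nabla J_k(w)\|\le G+\|g\|\). Jensen's inequality, \eqref{eq:fourth} and~\eqref{eq:local_drift} then give:
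\begin{equation}
\E\{\|\s_{k,e}\|^2\,|\,\mathcal{N}_i\}\le\beta_k^2\,\E\{\|\nabla J_k(\w_{k,e-1})\|^2\,|\,\mathcal{N}_i\}+\sigma_k^2\le\beta_k^2G^2+\sigma_k^2+O(\epsilon)
\end{equation}
Apply Jensen's inequality to the sum over \(k\) in~\eqref{eq:s}. Within each summand the cross-terms have zero mean, and \(\E(\bxi_k-1)^2\le\sqrt m\). Hence:
\begin{equation}
\Tr R=\E\|\s_i\|^2\le\sum_{k=1}^Kp_ka_k+O(\epsilon),\qquad a_k\triangleq\frac{q\beta_k^2G^2}{E_k}+\frac{q\sigma_k^2}{E_k}+\sqrt m\,G^2
\end{equation}
The inequality \((x+y+z)^2\le3(x^2+y^2+z^2)\) and a termwise comparison with~\eqref{eq:constants} show that \(a_k^2\le\overline\sigma_k^4\). Thus \(\sum_kp_ka_k\le(\sum_kp_ka_k^2)^{1/2}\le\overline\sigma^2\).\qed

\section{Proof of Proposition~\ref{prop:poly}}\label{ap:poly}
The constant \(C\) in~\eqref{eq:mu0} is polynomial in \(M,\delta,\rho,U\) and the constants of the two lemmas. Those of Lemma~\ref{lem:moments} are polynomial in the listed parameters, by Appendix~\ref{ap:moments}. So it suffices to prove Lemma~\ref{lem:potential} with polynomial constants. We use a smoothed potential modeled on the vector field of~\cite{ZLC}.

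Let \(H^-(x)\) be the negative part of \(\nabla^2J(x)\), obtained by replacing each eigenvalue \(\lambda\) with \(\max\{-\lambda,0\}\). Then:
\begin{equation}\label{eq:negative}
0\le H^-(x)\le\delta I,\qquad H^-(x)\ge-\nabla^2J(x),\qquad\nabla^2J(x)H^-(x)\le0
\end{equation}
Set \(a=\kappa/\tau^3\). Choose first \(r\) and then \(\nu\) as the largest numbers in \((0,1]\) with:
\begin{equation}
\rho r\sqrt M\le\min\Big\{\frac\tau2,\frac1{8a\delta}\Big\},\qquad a\sqrt{\delta\nu}\le\frac r4,\qquad a\nu\le\frac\Delta2
\end{equation}
With \(\bz\) a standard Gaussian vector in \(\mathbb{R}^M\), define:
\begin{equation}
P(w)\triangleq\E\,H^-(w+r\bz),\qquad\phi(w)\triangleq g^\T P(w)g,\qquad V\triangleq\tfrac32J+a\nu\,e^{-\phi/\nu}
\end{equation}
Property (a) holds because \(\phi\ge0\) and \(a\nu\le\Delta/2\).

Differentiating the Gaussian density gives \(\partial_jP=r^{-1}\E\{\bz_jH^-(w+r\bz)\}\), along with \(\|\partial_jP\|\le\delta/r\) and \(\|\partial_j\partial_lP\|\le2\delta/r^2\). Therefore \(\nabla V=Ag\), where:
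\begin{equation}
A=\tfrac32I-a\,e^{-\phi/\nu}(2HP+Z),\qquad Z\triangleq r^{-1}\E\big\{\bz\,g^\T H^-(w+r\bz)\big\}
\end{equation}
The matrix \(A\) is built from sums and products of \(g,H,P,\partial_jP\) and \(e^{-\phi/\nu}\). Each of these is bounded and Lipschitz with polynomial constants, and hence so is \(A\). We also have:
\begin{equation}
g^\T HPg\le\delta\rho r\sqrt M\,\|g\|^2,\qquad g^\T Zg\le r^{-1}\sqrt{\delta\phi}\,\|g\|^2
\end{equation}
The first bound uses~\eqref{eq:negative} and \(\E\|H-\nabla^2J(w+r\bz)\|\le\rho r\sqrt M\). The second uses the Cauchy--Schwarz inequality and \((g^\T H^-g)^2\le\delta\|g\|^2\,g^\T H^-g\). Since \(e^{-\phi/\nu}\sqrt\phi\le\sqrt\nu\), we obtain \(g^\T Ag\ge(\frac32-\frac14-\frac14)\|g\|^2\). This proves (b).

Finally, \(Z\) and \(1-e^{-\phi/\nu}\) are \(O(\|g\|)\) with polynomial constants. Hence \(AH=S+O(\|g\|)\) with \(S=\frac32H-2aHPH\le2\delta I\). Let \(v\) be a unit eigenvector of \(H\) with eigenvalue \(\lambda<-\tau\). By~\eqref{eq:negative}, \(v^\T Pv\ge-\lambda-\rho r\sqrt M\ge\tau/2\). So \(v^\T Sv\le-a\tau^3=-\kappa\), which proves (c).\qed

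\end{document}
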